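# A SHORT PROOF OF THE CONSISTENCY OF SPIKE MUSIC IN WHITE GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper gives an elementary proof of the consistency of the spike MUSIC subspace estimator of Vallet, Hachem, Loubaton, Mestre and Najim. The setting is theirs: a fixed number of deterministic sources, white complex Gaussian noise, $M$ sensors and $N$ snapshots with $M/N\to c\in\,]0,1[$, and bounded signal eigenvalues separated from the detection threshold. After a change of basis, the data matrix is close in norm to a deterministic matrix with two non-zero diagonals. Its spiked eigenvectors are asymptotically geometric sequences, and their squared norms are the weights of the estimator. No resolvent is used, and no limit theorem on random matrices is assumed. For a uniform linear array with fixed distinct angles, a central limit theorem for the DoA estimates is also deduced.

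***Index Terms*—** DoA, MUSIC, Spiked model, Band reduction

## 1. INTRODUCTION

The MUSIC algorithm locates sources by projecting steering vectors on the dominant eigenspace of the empirical covariance matrix. When the numbers of sensors and snapshots are comparable, this projection is biased. Mestre and Lagunas [1] corrected the bias using random matrix theory. For a fixed number of deterministic sources, Vallet et al. [2] found a particularly simple correction, in which each dominant eigenvector is weighted by a function of its eigenvalue. The consistency of this estimator is their main result [2, Th. 4].

The proof in [2] follows Benaych-Georges and Nadakuditi [3]. It needs the Marcenko-Pastur law, the limit of the largest noise eigenvalue, uniform limits of bilinear forms of the noise resolvent, and the location of the spiked eigenvalues. The eigenvectors are then computed from the resolvent and its derivative. Hachem et al. [4] replace this last step with a contour integral and treat more general noise, but start from the same inputs.

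Our purpose is to prove the theorem without any of these inputs. We rely instead on the reduction of a Gaussian matrix to band form. It goes back to Trotter [5] and to Silverstein [6], who used it to bound extreme eigenvalues. The version with several subdiagonals is due to Bloemendal and Virág [7], who applied it to near-critical spikes in covariance and Wigner models. The closest argument to ours is in the notes of Holcomb and Virág [8], where the outlier of a rank one perturbation of a Gaussian Hermitian ensemble is read off the tridiagonal model. The idea of a geometric trial vector comes from there. Noiry and Rouault [9] likewise recover spectral measures of spiked models from Jacobi coefficients.

We adapt these ideas to deterministic signals of any fixed rank and add two observations. First, the test vector can be treated as one more source, of power zero, which removes the need for isotropic estimates. Second, the weights of the estimator are the squared norms of the trial vectors, so that the bias cancels by inspection.

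Section 2 defines the estimator. Section 3 establishes the band form and finds its spikes. Section 4 deduces consistency in a few lines, and then treats the fluctuations of the angles, which [2] states without proof. Section 5 discusses the argument.

## 2. MODEL AND PROBLEM STATEMENT

The $N$ snapshots, divided by $\sqrt N$, form the $M\times N$ matrix
$$\mathbf\Sigma=\mathbf B+\mathbf W .$$
The entries of $\mathbf W$ are independent circular complex Gaussian variables of variance $\sigma^2/N$. The signal matrix $\mathbf B=\mathbf U\mathbf\Lambda^{1/2}\mathbf V^H$ is deterministic, of fixed rank $K$. Here $\mathbf U=[\mathbf u_1,\dots,\mathbf u_K]$ and $\mathbf V$ have orthonormal columns, and $\mathbf\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_K)$ with $\lambda_1\ge\dots\ge\lambda_K$. Limits are taken as $N\to\infty$ with $M/N\to c\in\,]0,1[$. We assume throughout the *separation condition*
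$$\lambda_1,\dots,\lambda_K\ \text{ stay in a fixed compact subset of }\ ]\sigma^2\sqrt c,+\infty[ . \tag{1}$$
This includes the case of [2], where the $\lambda_k$ are fixed and distinct and $\lambda_K>\sigma^2\sqrt c$. For scalars, vectors or matrices, $\mathbf X\asymp\mathbf Y$ means that $\|\mathbf X-\mathbf Y\|\to0$ almost surely (a.s.), in spectral norm. The canonical basis vectors are denoted by $\mathbf e_j$.

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_M$ be the eigenvalues of $\mathbf{\Sigma\Sigma}^H$, with orthonormal eigenvectors $\hat{\mathbf u}_k$. For $x>x_+=\sigma^2(1+\sqrt c)^2$, set
$$m(x)=-\frac{x-\sigma^2(1-c)-\sqrt{(x-\sigma^2(1-c))^2-4\sigma^2cx}}{2\sigma^2cx},\qquad \tilde m(x)=c\,m(x)-\frac{1-c}{x},$$
$$\Gamma(x)=x\,m(x)\tilde m(x),\qquad \zeta(x)=\frac{\Gamma'(x)}{\Gamma(x)m(x)} .$$
The estimator of $\mathbf b^H\mathbf U\mathbf U^H\mathbf b$ proposed in [2] is $\mathbf b^H\hat{\mathbf\Pi}\mathbf b$, where
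$$\hat{\mathbf\Pi}=\sum_{k=1}^K\zeta(\hat\lambda_k)\,\hat{\mathbf u}_k\hat{\mathbf u}_k^H .$$
We put $\hat{\mathbf\Pi}=\mathbf 0$ if $\hat\lambda_K\le\max(x_+,\hat\lambda_{K+1})$. We shall see that a.s. this does not occur for large $N$.

Dividing $\mathbf\Sigma$ by $\sigma$ leaves $\hat{\mathbf\Pi}$ unchanged, so **we take $\sigma=1$ from now on**, except in the statements of section 4 and in Remark 2. The function
$$\psi(\lambda)=(1+\lambda)(1+c/\lambda)$$
is an increasing bijection from $]\sqrt c,+\infty[$ onto $]x_+,+\infty[$. At $x=\psi(\lambda)$, the square root in $m(x)$ equals $\lambda-c/\lambda$. Hence $m(x)=-1/(\lambda+c)$, $\tilde m(x)=-1/(\lambda+1)$ and $\Gamma(x)=1/\lambda$. Differentiating the last equality in $\lambda$ gives $\Gamma'(x)=-1/(\lambda^2-c)$, and so
$$\zeta(\psi(\lambda))=\frac{\lambda(\lambda+c)}{\lambda^2-c}=1+\frac{c(1+\lambda)}{\lambda^2-c}. \tag{2}$$
This formula is all that we need to know about $\zeta$.

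## 3. BAND MATRICES AND SPIKED MODELS

We start with the only probabilistic estimate in the consistency proof. A matrix is called *standard* if its entries are independent $\mathcal{CN}(0,1)$ variables. Let $\chi_d$ denote the norm of a standard vector of $\mathbb C^d$, so that $\mathbb E\,e^{\beta\chi_d^2}=(1-\beta)^{-d}$ for $\beta<1$. By Chernoff's bound with $\beta=1-s^{-2}$, the events $\{\chi_d\ge s\sqrt d\}$ for $s>1$ and $\{\chi_d\le s\sqrt d\}$ for $0<s<1$ have probability at most $e^{-d(s^2-1-2\log s)}\le e^{-d(s-1)^2}$. Thus $\mathbb P(|\chi_d-\sqrt d|>t)\le 2e^{-t^2}$. Take $t=2\sqrt{\log N}$ and apply the Borel-Cantelli lemma. For any family of $O(N)$ such variables, independent or not and with arbitrary indices $d$, we obtain
$$N^{-1/2}\max|\chi_d-\sqrt d|\to0\quad\text{a.s.} \tag{3}$$

Let $r=K+1$, and let $\mathbf u_r$ be any deterministic unit vector orthogonal to $\mathbf u_1,\dots,\mathbf u_K$. We regard it as a source of power $\lambda_r=0$, and write $s_j=\sqrt{1+\lambda_j}$ for $j\le r$. Let $\mathbf L$ be the deterministic $M\times N$ matrix whose only non-zero entries are
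$$L_{jj}=\begin{cases}s_j,& j\le r,\\[2pt] \sqrt{(N-j+1)/N},& r<j\le M,\end{cases}\qquad L_{j+r,\,j}=\sqrt{\frac{M-r-j+1}{N}},\quad j\le M-r .$$

**Theorem 1.** *There are random unitary matrices $\mathbf P$ and $\mathbf R$ such that $\mathbf P\mathbf e_j=\mathbf u_j$ for $j\le r$ and $\mathbf P^H\mathbf\Sigma\mathbf R\asymp\mathbf L$.*

*Proof.* Complete $\mathbf u_1,\dots,\mathbf u_r$ into a deterministic unitary matrix $\mathbf P_0$. Then
$$\mathbf P_0^H\mathbf\Sigma=\begin{bmatrix}\mathbf X\\ N^{-1/2}\mathbf G\end{bmatrix},$$
where $\mathbf X$ has $r$ rows, and $\mathbf G$ is standard and independent of $\mathbf X$.

*The first $r$ rows.* We have $\mathbf X=\mathbf X_0+\mathbf Z$, where $\mathbf X_0$ is deterministic, $\mathbf X_0\mathbf X_0^H=\mathrm{diag}(\lambda_j)$ and $\sqrt N\mathbf Z$ is standard. The entries of $\mathbf X_0\mathbf Z^H$ are centered Gaussian with variance $O(1/N)$, so they tend to $0$ by (3). For each fixed unit vector $\mathbf v\in\mathbb C^r$, the variable $\sqrt N\|\mathbf Z^H\mathbf v\|$ has the law of $\chi_N$, so $\mathbf Z\mathbf Z^H\asymp\mathbf I$ by (3) and polarization. Hence $\mathbf X\mathbf X^H\asymp\mathrm{diag}(s_j^2)$. The polar decomposition provides a unitary $\mathbf R_0$, depending only on $\mathbf X$, with
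$$\mathbf X\mathbf R_0=[(\mathbf X\mathbf X^H)^{1/2},\ \mathbf 0]\asymp[\mathrm{diag}(s_j),\ \mathbf 0].$$
By independence, $\mathbf G\mathbf R_0$ is still standard.

*The other rows.* We claim that a standard $n\times p$ matrix, with $p\ge n+r$, can be brought to the following form $\mathbf T$ by unitary operations on its rows and on its last $p-r$ columns:
$$T_{ii}\sim\chi_{n-i+1},\qquad T_{i,i+r}\sim\chi_{p-r-i+1},\qquad |T_{ij}|\sim\chi_1\ \text{ for } i<j<i+r,$$
all other entries being zero. This is the reduction of [7], and we recall its proof.

Rotate the rows so that the first column becomes $(\chi_n,0,\dots,0)^T$. The rotation depends only on that column, so the other columns remain standard. Next, rotate the last $p-r$ columns so that their first row becomes $(\chi_{p-r},0,\dots,0)$. This rotation depends only on the first row. The block obtained by deleting the first row and column is therefore standard, of size $(n-1)\times(p-1)$, and we repeat the procedure on it. Later operations involve only rows $2,\dots,n$, where the first column vanishes, and columns $r+2,\dots,p$, where the first row vanishes. The claim follows by induction.

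Apply the claim to $\mathbf G\mathbf R_0$, with $n=M-r$ and $p=N$. The operations do not alter the first $r$ rows $[(\mathbf X\mathbf X^H)^{1/2},\mathbf 0]$, nor the first $r$ columns of $\mathbf P_0$. The difference between $N^{-1/2}\mathbf T$ and the last $M-r$ rows of $\mathbf L$ is carried by $r+1$ diagonals. Its norm is thus at most $r+1$ times its largest entry in modulus, which tends to $0$ by (3). □

Near its upper left corner, $\mathbf L$ has entries $s_1,\dots,s_r,1,1,\dots$ on the diagonal and $\sqrt c,\sqrt c,\dots$ on the $r$-th subdiagonal, up to $o(1)$. Moreover, it only connects indices that are congruent modulo $r$. This suggests defining, for $k\le K$,
$$q_k=\frac{\sqrt c}{\lambda_k},\qquad \mathbf z_k=\mathbf e_k+s_k\sum_{j\ge1}q_k^{\,j}\,\mathbf e_{k+jr}\in\mathbb R^M, \tag{4}$$
where the sum stops when the index exceeds the dimension. By (1), all the $q_k$ are at most some constant $\bar q<1$. The $\mathbf z_k$ have disjoint supports, and by (2),
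$$\|\mathbf z_k\|^2\asymp1+\frac{(1+\lambda_k)q_k^2}{1-q_k^2}=\zeta(\psi(\lambda_k)). \tag{5}$$

**Theorem 2.** *Under (1), we have $\hat\lambda_k\asymp\psi(\lambda_k)$ for $k\le K$, and $\limsup\hat\lambda_{K+1}\le x_+$ a.s. Moreover, with $\mathbf P$ as in Theorem 1,*
$$\hat{\mathbf\Pi}\asymp\sum_{k=1}^K(\mathbf P\mathbf z_k)(\mathbf P\mathbf z_k)^H . \tag{6}$$

*Proof.* Let $\tilde{\mathbf z}_k=\sum_{j\ge0}q_k^{\,j}\mathbf e_{k+jr}\in\mathbb R^N$. We first check that
$$\mathbf L\tilde{\mathbf z}_k\asymp s_k\mathbf z_k,\qquad \mathbf L^T\mathbf z_k\asymp s_k(1+c/\lambda_k)\,\tilde{\mathbf z}_k . \tag{7}$$
These vectors are supported on the indices $k+jr$, where their entries are $O(\bar q^{\,j})$ uniformly in $N$. It therefore suffices to compare the entries for each fixed $j$. Dropping the subscript $k$, we find, up to $o(1)$,
$$(\mathbf L\tilde{\mathbf z})_k=s,\qquad(\mathbf L\tilde{\mathbf z})_{k+jr}=q^j+\sqrt c\,q^{j-1}=s^2q^j\quad(j\ge1),$$
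$$(\mathbf L^T\mathbf z)_{k+jr}=sq^j+\sqrt c\,sq^{j+1}=s(1+c/\lambda)q^j\quad(j\ge0).$$
This proves (7). As $\|\mathbf L\|$ is bounded, it follows that $\mathbf L\mathbf L^T\mathbf z_k\asymp\rho_k\mathbf z_k$, with $\rho_k=\psi(\lambda_k)$.

Let $\mathbf E$ be the orthogonal projector onto $\{\mathbf z_1,\dots,\mathbf z_K\}^\perp$. The $\mathbf z_k$ are orthogonal approximate eigenvectors of the symmetric matrix $\mathbf L\mathbf L^T$, so Theorem 1 gives
$$\mathbf P^H\mathbf{\Sigma\Sigma}^H\mathbf P\asymp\mathbf L\mathbf L^T\asymp\mathbf C,\qquad \mathbf C=\sum_{k=1}^K\rho_k\frac{\mathbf z_k\mathbf z_k^T}{\|\mathbf z_k\|^2}+\mathbf E\mathbf L\mathbf L^T\mathbf E . \tag{8}$$
By Weyl's inequality, the ordered eigenvalues of these three matrices differ by $o(1)$.

Deleting the first $K$ rows of $\mathbf L$ leaves two diagonals, with entries at most $1$ and $\sqrt{M/N}$ respectively. By the min-max principle, the $(K+1)$-th eigenvalue of $\mathbf L\mathbf L^T$ is at most $(1+\sqrt{M/N})^2=x_++o(1)$. On the other hand, the $\rho_k$ are eigenvalues of $\mathbf C$, and by (1) they exceed $x_++3\delta$ for some fixed $\delta>0$. For large $N$ they are therefore its $K$ largest eigenvalues. This proves the assertions on the $\hat\lambda_k$.

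Finally, let $f$ be a continuous function that vanishes on $[0,x_++\delta]$ and equals $\zeta$ on $[x_++2\delta,+\infty[$. Almost surely for large $N$, we have $\hat{\mathbf\Pi}=f(\mathbf{\Sigma\Sigma}^H)$. For bounded sequences of Hermitian matrices, the relation $\asymp$ is preserved by polynomials, hence by $f$ (Weierstrass approximation). Thus (8) and (5) yield
$$\mathbf P^H\hat{\mathbf\Pi}\mathbf P\asymp f(\mathbf C)\asymp\sum_{k=1}^K\zeta(\rho_k)\frac{\mathbf z_k\mathbf z_k^T}{\|\mathbf z_k\|^2}\asymp\sum_{k=1}^K\mathbf z_k\mathbf z_k^T. \qquad\square$$

**Remark 1.** *The limits of the $\hat\lambda_k$ are well known [3], and are obtained here along the way. The useful point is the normalization in (6): each $\mathbf P\mathbf z_k$ is exactly $\mathbf u_k$ plus a vector orthogonal to $\mathbf u_1,\dots,\mathbf u_r$.*

## 4. MAIN RESULTS

**Theorem 3** ([2, Th. 4])**.** *Assume (1). For every deterministic sequence $\mathbf b\in\mathbb C^M$ with $\sup_N\|\mathbf b\|<+\infty$,*
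$$\mathbf b^H\mathbf U\mathbf U^H\mathbf b-\sum_{k=1}^K|\mathbf b^H\hat{\mathbf u}_k|^2\,\frac{\Gamma'(\hat\lambda_k)}{\Gamma(\hat\lambda_k)m(\hat\lambda_k)}\longrightarrow0\quad\text{a.s.}$$

*Proof.* Choose $\mathbf u_r$ so that $\mathbf b\in\mathrm{span}(\mathbf u_1,\dots,\mathbf u_r)$. By (4), the vector $\mathbf P\mathbf z_k-\mathbf u_k$ is orthogonal to this span, so $\mathbf b^H\mathbf P\mathbf z_k=\mathbf b^H\mathbf u_k$. Then (6) gives $\mathbf b^H\hat{\mathbf\Pi}\mathbf b\asymp\sum_{k\le K}|\mathbf b^H\mathbf u_k|^2$. □

The proof of the main theorem is now complete. The representation (6) also gives access to the angle estimates. Consider the steering vectors $\mathbf a(\theta)=M^{-1/2}[e^{-\mathrm iD\ell\sin\theta}]_{\ell=0}^{M-1}$, and suppose that $\mathbf a(\theta_1),\dots,\mathbf a(\theta_K)$ span the range of $\mathbf U$.

**Theorem 4** (CLT)**.** *Assume (1). Suppose that the $\theta_k$ are fixed, that the numbers $\varphi_k=D\sin\theta_k$ are distinct modulo $2\pi$, and that $D\cos\theta_k\ne0$. Almost surely for large $N$, the function $\mathbf a(\theta)^H\hat{\mathbf\Pi}\mathbf a(\theta)$ has local maxima $\hat\theta_k$ with $N(\hat\theta_k-\theta_k)\to0$. They satisfy*
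$$\Big[N^{3/2}(\hat\theta_k-\theta_k)/\omega_k\Big]_{k=1}^K\xrightarrow{\ \mathcal L\ }\mathcal N(\mathbf 0,\mathbf I_K),$$
*where*
$$\omega_k^2=\frac{6}{c^2D^2\cos^2\theta_k}\sum_{l=1}^K|\mathbf u_l^H\mathbf a(\theta_k)|^2\,\frac{\sigma^2(\lambda_l+\sigma^2)}{\lambda_l^2-\sigma^4c}.$$

*Proof.* When $D\sin\theta=\varphi_k+t/M$, the vector $\mathbf a(\theta)$ equals, up to a phase,
$$\boldsymbol\alpha_k(t)=M^{-1/2}\Big[e^{-\mathrm i(\ell-\frac{M-1}2)(\varphi_k+t/M)}\Big]_{\ell=0}^{M-1}.$$
All derivatives of $\boldsymbol\alpha_k$ have norm at most $1$. Moreover,
$$\boldsymbol\alpha_l(t')^H\boldsymbol\alpha_k(t)=\frac{\sin(Mx/2)}{M\sin(x/2)},\qquad x=\varphi_k-\varphi_l+\frac{t-t'}M .$$
Writing $\mathbf a_k=\boldsymbol\alpha_k(0)$ and $\mathbf d_k=\boldsymbol\alpha_k'(0)$, we deduce that
$$\mathbf a_l^H\mathbf a_k\to\delta_{kl},\qquad \|\mathbf U^H\mathbf d_k\|=O(1/M),\qquad \mathbf d_l^H\mathbf d_k\to\delta_{kl}/12, \tag{9}$$
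and that $\|\mathbf U^H\boldsymbol\alpha_k(t)\|^2\to g(t)=\big(\sin(t/2)/(t/2)\big)^2$.

*Linearization.* Let $g_k(t)=\boldsymbol\alpha_k(t)^H\hat{\mathbf\Pi}\boldsymbol\alpha_k(t)$. By Theorem 3, a.s. $g_k(t)\to g(t)$ at all rational $t$. Since $\|\hat{\mathbf\Pi}\|$ is a.s. bounded, so are $g_k$ and its first three derivatives. By the Arzelà-Ascoli theorem, $g_k\to g$ in $C^2[-1,1]$.

Now $g'(0)=0$ and $g''(0)=-1/6$. For large $N$, the function $g_k$ is thus strictly concave on a fixed small interval around $0$, with a unique maximizer $t_k$ there, and $t_k\to0$. The mean value theorem gives $t_k=(6+o(1))g_k'(0)$. The corresponding angle $\hat\theta_k$ satisfies $N(\hat\theta_k-\theta_k)\to0$ and
$$\hat\theta_k-\theta_k=\frac{6+o(1)}{MD\cos\theta_k}\,g_k'(0). \tag{10}$$
Put $\mathbf w_k=(\mathbf I-\mathbf U\mathbf U^H)\hat{\mathbf\Pi}\mathbf a_k$. By (9),
$$g_k'(0)=2\,\mathrm{Re}(\mathbf d_k^H\mathbf w_k)+O(1/M).$$
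By (6), $\mathbf w_k\asymp\sum_l(\mathbf u_l^H\mathbf a_k)\mathbf P(\mathbf z_l-\mathbf e_l)$. Hence (5) and (2) give
$$\|\mathbf w_k\|^2\asymp\tau_k^2,\qquad\tau_k^2=\sum_{l=1}^K|\mathbf u_l^H\mathbf a_k|^2\,\frac{c(1+\lambda_l)}{\lambda_l^2-c},$$
and $\tau_k$ is bounded away from $0$ and $+\infty$.

*Gaussian limit.* We use a symmetry that Paul [10] exploited for spiked covariance models. Let $\mathbf H$ be independent of $\mathbf\Sigma$ and Haar distributed on the group of unitary matrices with $\mathbf H\mathbf U=\mathbf U$. Replacing $\mathbf\Sigma$ by $\mathbf H\mathbf\Sigma$ preserves its law and turns each $\mathbf w_k$ into $\mathbf H\mathbf w_k$.

Write $\mathbf w_k=\mathbf J\boldsymbol\beta_k$, where $\mathbf J$ is an $M\times K$ isometry, depending only on $\mathbf\Sigma$, whose range is orthogonal to $\mathbf U$. Given $\mathbf\Sigma$, the matrix $\mathbf H\mathbf J$ is uniform among such isometries. It therefore has the law of $\mathbf F(\mathbf F^H\mathbf F)^{-1/2}$, where $\mathbf F$ is $\mathbf I-\mathbf U\mathbf U^H$ times an independent standard $M\times K$ matrix. Since $\mathbf F^H\mathbf F/M\to\mathbf I$, the vector $[\sqrt M\,\mathbf d_k^H\mathbf w_k]_k$ has the law of $[\mathbf d_k^H\mathbf F\boldsymbol\beta_k]_k+o_P(1)$.

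Given $\mathbf\Sigma$, the vector $[\mathbf d_k^H\mathbf F\boldsymbol\beta_k]_k$ is circular Gaussian. By (9), its covariances are
$$\mathbf d_k^H(\mathbf I-\mathbf U\mathbf U^H)\mathbf d_l\;\boldsymbol\beta_l^H\boldsymbol\beta_k\asymp\delta_{kl}\,\tau_k^2/12 .$$
Consequently $[\sqrt M\,g_k'(0)/\tau_k]_k$ converges in law to $\mathcal N(\mathbf 0,\mathbf I/6)$. We conclude with (10), since $\omega_k^2=6\tau_k^2/(c^3D^2\cos^2\theta_k)$. □

**Remark 2.** *Suppose that the $\lambda_k$ are fixed and that $|\mathbf u_k^H\mathbf a(\theta_k)|\to1$. Then*
$$\omega_k^2\to\frac{6\sigma^2(\lambda_k+\sigma^2)}{c^2D^2\cos^2\theta_k\,(\lambda_k^2-\sigma^4c)} .$$
*This is the variance in [2, Th. 5], as one sees by substituting $m(\psi(\lambda))=-1/(\lambda+\sigma^2c)$ and its derivative, with $\psi(\lambda)=(\lambda+\sigma^2)(\lambda+\sigma^2c)/\lambda$. The alignment condition is not written in [2]. Some such condition is needed for that formula, because relabelling the angles does not change the $\lambda_k$. The proof in [4] assumes asymptotically uncorrelated sources, and related limit theorems for G-MUSIC are given in [11].*

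## 5. DISCUSSION

The proof of Theorem 3 consists of a chi-square tail bound, a sequence of rotations and a geometric series. They are linked by Weyl's inequality, the min-max principle and polynomial approximation. The references are cited for attribution only. In particular, we never need to know that $m$ is a Stieltjes transform, or that the empirical spectral distribution converges.

The band form also explains each feature of the result. The threshold $\lambda_k>\sigma^2\sqrt c$ is the condition for the sequence (4) to be square summable. The weight $\zeta$ is its squared norm. Different sources do not interact because they occupy different residue classes modulo $r$, which is also why equal eigenvalues need no special treatment. The part of $\mathbf b$ outside the signal subspace occupies the one remaining class, where there is no spike.

The method does rely on the noise being white and Gaussian, as it is in [2]. For the general bi-unitarily invariant noise of [4], the explicit band form is not available, and we make no claim in that setting.
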